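# PARTIAL CONJUGACY OF SADDLE FUNCTIONS: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden showed that partial conjugation is a symmetric one-to-one correspondence among equivalence classes of closed proper saddle functions on finite-dimensional spaces. A short proof of this theorem is given. Two elementary estimates show that partial conjugation exchanges the two convex functions which determine such a class, up to a sign change and a reordering of variables. The only substantial result quoted is Fenchel's biconjugate theorem.

*Key words and phrases.* Convex analysis, saddle functions, partial conjugacy, equivalence classes, parent functions.

**Introduction.** The main theorem of McLinden's paper [4] says that a closed proper saddle function can be conjugated in any chosen part of its concave and convex variables, and that its equivalence class is recovered by repeating the operation. Special cases include Fenchel's conjugacy for convex functions [2], Rockafellar's conjugacy for saddle functions [6], and the correspondence between saddle functions and convex functions [7].

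The proof in [4] treats the partial conjugate as the image of an auxiliary saddle function under a linear transformation, and so rests on the theory of such images in [3]. The hypothesis of that theory is dualized by a separation argument and then checked, twice, by computing recession cones. The inversion formula takes a further case analysis of a fourfold extremum. I know of no later proof of the general statement.

The proof below needs none of these steps. It uses no relative interiors, recession functions or minimax theorems, and it quotes no theorem about saddle functions. The inversion formula comes from applying one identity twice.

Several ingredients are borrowed. The description of a saddle function by its two "parents" is Rockafellar's [7], [8, §§33–34]. The Lemma below is a form of it, proved here in full. Rockafellar also treats conjugation in all the variables by this means [8, Theorem 37.1], which is the closest precedent for the present argument. The fact that a conjugate pair is minimal among the pairs satisfying Fenchel's inequality is classical (Moreau [5]; see also [8, §12]), and De Lara [1] has applied it to Lagrangians. The identities in Theorem 2 are those of [4, Theorem 5], where they are deduced from the main theorem and [3]. What is added here is that the identities can be proved first: one inequality in each is immediate from the definitions, and minimality then gives equality and closedness together.

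**Results and discussion.** Functions take values in $[-\infty,+\infty]$, and the terminology is that of [8]. Thus a function is convex if its epigraph is convex. The closure $\operatorname{cl} f$ of a convex function is its lower semicontinuous hull, except that $\operatorname{cl} f\equiv-\infty$ if $f$ takes the value $-\infty$. For concave $g$, one sets $\operatorname{cl} g=-\operatorname{cl}(-g)$.

Let $K(a,b)$ be a *concave-convex* function on a product $A\times B$ of Euclidean spaces, that is, concave in $a$ and convex in $b$. Its closures in $a$ and in $b$ are written $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$, so that $\operatorname{cl}_2K\le K\le\operatorname{cl}_1K$. Two concave-convex functions are *equivalent* if they have the same $\operatorname{cl}_1$ and the same $\operatorname{cl}_2$, and $[K]$ denotes the class of $K$. The function $K$ is *closed* if $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$ are both equivalent to $K$. It is *proper* if $K(a,\cdot)$ is nowhere $-\infty$ for some $a$, and $K(\cdot,b)$ is nowhere $+\infty$ for some $b$.

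Fix Euclidean spaces $U,X,V,Y$, any of which may have dimension zero, and let $Z,S,W,T$ be their respective duals. The theorem to be proved is Theorem 1 of [4].

**THEOREM 1 (McLinden).** *Given a closed proper concave-convex function $M$ on $(U\times X)\times(V\times Y)$, put*

$$H_1(z,y,w,x)=\sup_v\inf_u\{\langle u,z\rangle+\langle v,w\rangle-M(u,x,v,y)\},$$

$$H_2(z,y,w,x)=\inf_u\sup_v\{\langle u,z\rangle+\langle v,w\rangle-M(u,x,v,y)\}.$$

*Then $H_1$ and $H_2$ are equivalent closed proper concave-convex functions on $(Z\times Y)\times(W\times X)$, and their class $[H]$ is determined by $[M]$. For every $H$ in this class, $[M]$ contains both of the functions*

$$M_1(u,x,v,y)=\sup_w\inf_z\{\langle z,u\rangle+\langle w,v\rangle-H(z,y,w,x)\},$$

$$M_2(u,x,v,y)=\inf_z\sup_w\{\langle z,u\rangle+\langle w,v\rangle-H(z,y,w,x)\}.$$

By the *parents* of a concave-convex function $K$ we mean the functions

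$$\varphi_K(a,b^*)=\sup_b\{\langle b,b^*\rangle-K(a,b)\},\qquad \psi_K(a^*,b)=\sup_a\{\langle a,a^*\rangle+K(a,b)\}.$$

In the notation of [4], these are $f_K(a,b^*)$ and $-g_K(-a^*,b)$. With the present signs both are convex, being suprema of convex functions. Their conjugates $\varphi_K^*(a^*,b)$ and $\psi_K^*(a,b^*)$ are taken in all variables, with respect to the pairing $\langle a,a^*\rangle+\langle b,b^*\rangle$.

Theorem 1 will be read off from the next result, which says that partial conjugation exchanges the parents.

**THEOREM 2.** *Let $M,H_1,H_2$ be as in Theorem 1. Every concave-convex function $H$ with $H_1\le H\le H_2$ is closed, and its parents are*

$$\varphi_H(z,y,v,s)=\psi_M(-z,s,v,y),\qquad \psi_H(u,t,w,x)=\varphi_M(-u,x,w,t).\tag{1}$$

Both formulas negate the first argument and interchange the second and fourth. Doing this twice changes nothing, which explains the symmetry of the correspondence.

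**Proofs.** We use two textbook facts about convex functions, proper or not, on Euclidean spaces. As usual, $f^*(\xi^*)=\sup_\xi\{\langle\xi,\xi^*\rangle-f(\xi)\}$, so conjugation reverses inequalities.

(A) If $f$ is convex, then $f^{**}=\operatorname{cl}f$ and $(\operatorname{cl}f)^*=f^*$, and $f^*$ is proper exactly when $f$ is [8, Theorem 12.2].

(B) A pointwise supremum of convex functions is convex, and so is the infimum of a convex function over some of its variables [8, Theorems 5.5 and 5.7]. Consequently a concave-convex function stays concave-convex when one takes the supremum over some of its concave variables, or the infimum over some of its convex variables.

Every sum below has at most one infinite term, so $\infty-\infty$ never occurs.

**LEMMA.** *Let $K$ be concave-convex on $A\times B$.*

(a) *A concave-convex function is equivalent to $K$ if and only if it has the same parents.*

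(b) *One has $\varphi_K^*\le\psi_K$ and $\psi_K^*\le\varphi_K$. Equality holds in both if and only if $K$ is closed.*

(c) *$K$ is proper if and only if neither parent is identically $+\infty$.*

**PROOF.** By definition, $\varphi_K(a,\cdot)$ is the conjugate of $K(a,\cdot)$, and $\psi_K(\cdot,b)$ is the conjugate of $-K(\cdot,b)$. Hence (A) gives $\varphi_{\operatorname{cl}_2K}=\varphi_K$, $\psi_{\operatorname{cl}_1K}=\psi_K$, and

$$\begin{aligned}
\operatorname{cl}_2K(a,b)&=\sup_{b^*}\{\langle b,b^*\rangle-\varphi_K(a,b^*)\},\\
-\operatorname{cl}_1K(a,b)&=\sup_{a^*}\{\langle a,a^*\rangle-\psi_K(a^*,b)\}.
\end{aligned}\tag{2}$$

So the two closures and the two parents determine each other, which proves (a).

By (2) and (B), both closures are concave-convex. Also by (2),

$$\begin{aligned}
\varphi_K^*(a^*,b)&=\sup_a\{\langle a,a^*\rangle+\operatorname{cl}_2K(a,b)\}=\psi_{\operatorname{cl}_2K}(a^*,b),\\
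\psi_K^*(a,b^*)&=\sup_b\{\langle b,b^*\rangle-\operatorname{cl}_1K(a,b)\}=\varphi_{\operatorname{cl}_1K}(a,b^*).
\end{aligned}$$

The inequalities in (b) now follow from $\operatorname{cl}_2K\le K\le\operatorname{cl}_1K$. Moreover, $\operatorname{cl}_2K$ has parents $(\varphi_K,\varphi_K^*)$ and $\operatorname{cl}_1K$ has parents $(\psi_K^*,\psi_K)$. By (a), $K$ is closed exactly when both pairs equal $(\varphi_K,\psi_K)$. This proves (b).

Finally, a convex function $f$ has $f^*\equiv+\infty$ exactly when it takes the value $-\infty$. Indeed, if it does not take that value, then either $f\equiv+\infty$ and $f^*\equiv-\infty$, or $f$ is proper and so is $f^*$. Applying this to $K(a,\cdot)$ and $-K(\cdot,b)$ gives (c). ∎

**PROOF OF THEOREM 2.** Denote the right sides in (1) by

$$P(z,y,v,s)=\psi_M(-z,s,v,y),\qquad Q(u,t,w,x)=\varphi_M(-u,x,w,t).$$

Since $M$ is closed, its parents are conjugate to each other by part (b) of the Lemma. The pairing $\langle u,z\rangle+\langle x,s\rangle+\langle v,w\rangle+\langle y,t\rangle$ is unchanged when $u$ and $z$ are both negated. Therefore $P^*=Q$ and $Q^*=P$.

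From $H\ge H_1$ we have, for every $v$,

$$\langle v,w\rangle-H(z,y,w,x)\le\sup_u\{\langle u,-z\rangle+M(u,x,v,y)\}.$$

Add $\langle x,s\rangle$ and take the supremum over $(w,x)$. The result is $\varphi_H\le P$.

From $H\le H_2$, bounding the infimum in $H_2$ by its term at $-u$, we have for every $u$

$$\langle u,z\rangle+H(z,y,w,x)\le\sup_v\{\langle v,w\rangle-M(-u,x,v,y)\}.$$

Add $\langle y,t\rangle$ and take the supremum over $(z,y)$. The result is $\psi_H\le Q$.

Now conjugate these two estimates and apply the inequalities of part (b) to $H$:

$$P=Q^*\le\psi_H^*\le\varphi_H\le P,\qquad Q=P^*\le\varphi_H^*\le\psi_H\le Q.$$

Equality must hold throughout. This gives (1), and by part (b) it also shows that $H$ is closed. ∎

**PROOF OF THEOREM 1.** The expression $\langle u,z\rangle+\langle v,w\rangle-M(u,x,v,y)$ is concave in $(z,y,v)$ and convex in $(w,x,u)$. Hence $H_1$ and $H_2$ are concave-convex by (B). Since $\sup\inf\le\inf\sup$, we have $H_1\le H_2$, and Theorem 2 applies to both functions. They are therefore closed, with parents given by (1). By part (a) of the Lemma they are equivalent, and their class $[H]$ depends only on the parents of $M$, hence only on $[M]$. Every element of $[H]$ has these same parents. It is thus closed by part (b) and, since $M$ is proper, it is proper by (1) and part (c).

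Now take any $H\in[H]$. The functions $M_1,M_2$ are formed from $H$ exactly as $H_1,H_2$ were formed from $M$, with $(Z,Y,W,X)$ in place of $(U,X,V,Y)$. By what has just been proved they are concave-convex, and two applications of (1) give, for $i=1,2$,

$$\begin{aligned}
\varphi_{M_i}(u,x,w,t)&=\psi_H(-u,t,w,x)=\varphi_M(u,x,w,t),\\
\psi_{M_i}(z,s,v,y)&=\varphi_H(-z,y,v,s)=\psi_M(z,s,v,y).
\end{aligned}$$

By part (a), $M_1$ and $M_2$ belong to $[M]$. ∎
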